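\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Th}{\mathit{Th}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{On the Convergence Time of Tsetlin Machines: Matching Bounds for the AND Operator and Arbitrary DNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The Tsetlin Machine (TM) learns conjunctive clauses by means of teams of finite automata. Earlier studies prove that a TM with clauses of positive polarity converges almost surely for various Boolean operators, given unlimited time. In this article, we determine the cost of approaching convergence to within $\eps$ on $n$ input bits, counted as the number of clauses times the number of samples. First, we show that a single AND operator, without noise, can require cost $\exp(\Omega(\sqrt{n\log(1/\eps)}))$. This holds for every choice of the hyper-parameters, with or without clause weights. Second, we show that the integer-weighted TM learns every formula in disjunctive normal form (DNF) with $K$ terms of any length, under every input distribution, at cost $\exp(O(\sqrt{n\log(K/\eps)}))$ whenever $K/\eps\le e^n$. The exponents match up to a constant factor when $K$ is at most polynomial in $1/\eps$. For the unweighted TM, the same two bounds hold for the cost of discovering correct clauses. Finally, when the number of automaton states is fixed and $s\ge2$, discovering the AND clause can cost $\exp(\Omega(n))$ even if both polarities are used.
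\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The Tsetlin Machine (TM)~\cite{granmo} is a classifier built from Tsetlin Automata (TAs)~\cite{tsetlin}. Each TA is a bounded counter that decides whether one literal, i.e., an input bit or its negation, belongs to one conjunctive clause. The clauses are meant to capture the sub-patterns of a class, and they classify an input by voting. The learnt model can be read as a set of rules, and its simple updates suit low-power hardware~\cite{wheeldon}. Variants include the convolutional TM~\cite{ctm} and the integer-weighted TM (IWTM)~\cite{iwtm}, in which a clause learns how many votes to cast.

The convergence analysis of the TM began with the IDENTITY and NOT operators~\cite{identity} and continued with XOR~\cite{xor}. Jiao, Zhang and Granmo~\cite{andor} treated the 2-bit AND and OR operators. They described the absorbing states as those in which every positive input receives at least $T$ votes and no negative input receives any. The analysis was extended in~\cite{kbits} to noisy labels, irrelevant variables and more than two bits. Belaid et al.~\cite{pcl} proved convergence to arbitrary conjunctions for a simplified algorithm in which the feedback to a literal does not depend on its clause.

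These results concern an infinite time horizon. To our knowledge, none of these works bounds the convergence time in terms of the number $n$ of bits. This matters because a lookup table also converges when time is unlimited. Learning theory offers two natural benchmarks, both valid under every input distribution. A conjunction can be learnt to error $\eps$ from $O(n/\eps)$ samples in polynomial time~\cite{valiant,occam}. A formula in disjunctive normal form (DNF) with $K$ terms can be learnt, with a DNF formula as output, in time $2^{O(\sqrt{n\log K}\log n)}\mathrm{poly}(1/\eps)$~\cite{abfkp}.

\textbf{Paper Contributions.} We show that the TM misses the first benchmark by a wide margin, while its weighted version meets the second. As in~\cite{xor,andor}, clauses have positive polarity unless stated otherwise. The cost of training is the number of clauses times the number of samples.
\begin{enumerate}
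\item There is a noise-free AND problem on which every TM and IWTM needs cost $\exp(\Omega(\sqrt{n\log(1/\eps)}))$ to come within $\eps$ of convergence (Theorem~\ref{thm:lower}). One distribution works against all hyper-parameters.
\item The IWTM comes within $\eps$ of convergence at cost $\exp(O(\sqrt{n\log(K/\eps)}))$, for every $K$-term DNF formula and every distribution, when $K/\eps\le e^n$ (Theorem~\ref{thm:upper}). At the same cost, the unweighted TM discovers correct clauses that cover all but probability $\eps$ of the positive samples. Both statements are optimal up to the constant in the exponent when $K\le\eps^{-O(1)}$ (Corollary~\ref{cor:tight}).
\item With $2N$ states per TA and $s\ge2$, discovering the AND clause can cost $\exp(\Omega(n/N^2))$ however the clauses are selected for feedback (Theorem~\ref{thm:states}). This also applies to machines with both polarities.
\end{enumerate}

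Several ingredients come from earlier work. Keeping the literals shared by positive samples is Valiant's method~\cite{valiant}. It is applied to small random groups of samples in~\cite{rit,dds}, and we bound the coverage of the result by Occam's razor~\cite{occam}. A similar balance between the probability of a lucky guess and the size of the region it yields gives the exponent $\sqrt n$ for functions of halfspaces~\cite{aps}. Our comparison of counters uses monotone coupling and coalescence, as in~\cite{pw}. The new work lies in controlling the actual TM dynamics, where all literals and clauses interact.

\textbf{Paper Organization.} Section~\ref{sec:tm} describes the TM and defines the convergence measures. Section~\ref{sec:and} proves the lower bounds for the AND operator. Section~\ref{sec:dnf} proves the upper bound for DNF formulas, and Section~\ref{sec:end} concludes.

\section{Brief Overview of the TM}\label{sec:tm}

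\subsection{Clauses and Votes}

An input is $\x=(x_1,\ldots,x_n)\in\{0,1\}^n$. The machine has $m$ clauses. Clause $j$ has a state $a_{j,\ell}\in\{1,\ldots,2N\}$ for each of the $2n$ literals $\ell$, and it \emph{includes} $\ell$ if $a_{j,\ell}>N$. Its output $C_j(\x)$ is the conjunction of the included literals. We use throughout the training convention that an empty clause outputs $1$. The vote is
\[
v(\x)=\sum_{j=1}^m w_jC_j(\x),
\]
and the prediction is $1$ if $v(\x)\ge\Th$, for a positive integer threshold $\Th$. The case $\Th=1$ is the DNF architecture. In the \emph{vanilla TM}, all weights $w_j$ equal $1$.

The initial states are drawn independently from one distribution on $\{1,\ldots,N+1\}$. This covers a random Exclude state, as in~\cite{xor}. It also covers the \emph{central initialization}, where each state is $N$ or $N+1$ with equal probability.

\subsection{The Training Process}

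The remaining hyper-parameters are a real $s\ge1$ and an integer $T\ge1$. In each step, an input $\x$ is drawn independently from a distribution $\D$ and labelled $y=f(\x)$. Each clause is \emph{selected} independently, with probability $u_1$ if $y=1$ and $u_2$ if $y=0$, where
\begin{equation}\label{eq:u}
u_1=\frac{T-\min(T,v(\x))}{2T},\qquad u_2=\frac{T+\min(T,v(\x))}{2T}.
\end{equation}
In particular, $u_1\le\frac12\le u_2$.

If $y=1$, a selected clause receives Type~I feedback. Each literal tosses an independent \emph{coin} $\xi\in\{0,1\}$ with $P(\xi=1)=1/s$, and
\begin{equation}\label{eq:one}
a_{j,\ell}\leftarrow\clip\big(a_{j,\ell}+C_j(\x)\ell(\x)-\xi\big),
\end{equation}
where $\clip$ truncates to $[1,2N]$. If $y=0$, a selected clause receives Type~II feedback:
\begin{equation}\label{eq:two}
a_{j,\ell}\leftarrow a_{j,\ell}+C_j(\x)\big(1-\ell(\x)\big).
\end{equation}
These equations restate the feedback tables of~\cite{granmo,andor}. Indeed, Eq.~(\ref{eq:one}) moves a TA towards Include with probability $(s-1)/s$ if clause and literal are both $1$, and towards Exclude with probability $1/s$ otherwise.

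A clause has a \emph{hit} in a step if it is selected and outputs $1$. The hit is \emph{true} if $y=1$ and \emph{false} if $y=0$. A false hit raises by one the states of exactly the $n$ false literals, all of which are excluded. A state can fall only when its coin shows $1$. When convenient, we toss in advance the coins that each clause will use in its first, second, and later Type~I feedbacks.

In the IWTM~\cite{iwtm}, a true hit raises the weight of the clause by one, and a false hit lowers it by one unless it is at its minimum. We start the weights at $1$. The minimum may be either $0$ or $1$.

\subsection{Measures of Convergence}

Time $t$ refers to the machine after $t$ steps. With probabilities taken over a fresh sample, define
\[
L_t=P(y=1,\ v(\x)<T)+P(y=0,\ v(\x)>0).
\]
For the vanilla TM, $L_t=0$ is the absorption condition of~\cite{andor}. We say that the machine is \emph{$\eps$-converged} if $L_t\le\eps$. Its prediction error is then at most $\eps$ for every $\Th\le T$.

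We also measure whether correct rules are found at all. An \emph{implicant} of $f$ is a conjunction that implies $f$. Let $R_t$ be the probability that a fresh sample is positive and satisfies no implicant that has appeared as a clause at any time up to $t$. We call $R_t\le\eps$ \emph{$\eps$-discovery}.

Training $m$ clauses for $H$ steps has \emph{cost} $mH$.

\section{Convergence Time of the TM for the AND Operator}\label{sec:and}

In this section, $n=2k$ and $f=x_1\wedge\cdots\wedge x_k$.

\begin{mytheorem}\label{thm:lower}
Let $0<\eps\le10^{-4}$, $\lambda=\ln(1/\eps)$ and $c=1/3200$, and suppose that
\[
\max(\lambda,\ln n)\le h\le c\sqrt{n\lambda}.
\]
There is a distribution $\D$, depending only on $n$ and $\eps$, with the following property. For every vanilla TM or IWTM with $m\le e^h$ and arbitrary $N$, $s$ and $T$, with probability at least $1-e^{-h}$, at all times $t\le e^h$:
\begin{enumerate}
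\item[(a)] $L_t>\eps$ and $R_t>\eps$;
\item[(b)] the prediction error exceeds $\eps$ for every threshold with $\min(\Th,m)\le c\sqrt{n\lambda}/h$.
\end{enumerate}
\end{mytheorem}

The proof has three parts. (1) False hits keep the negated literals ahead of the relevant ones, so nearly all included relevant literals must have climbed from the lowest state within the last few hits. (2) Over so few hits, most irrelevant literals receive at least the same increments as the relevant ones. (3) A clause with many relevant literals therefore has many irrelevant ones, and it almost never outputs $1$. We have not optimized the constants.

\subsection{The Training Samples}\label{sec:samples}

Let $p=2\eps$ and $z=\lceil\sqrt{k\lambda}\,\rceil$. To draw an input from $\D$, start with all bits equal to $1$. Set to $0$ the bits in a uniformly random $z$-element subset $Z$ of $\{k+1,\ldots,n\}$. Independently, with probability $1-p$, also set to $0$ one uniformly random bit among $x_1,\ldots,x_k$. Thus $P(y=1)=p$, and $Z$ is independent of the label.

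We call $x_1,\ldots,x_k$ the \emph{relevant} literals, $x_{k+1},\ldots,x_n$ the \emph{decoys}, and $\neg x_{k+1},\ldots,\neg x_n$ the \emph{guards}. Put
\[
H=\lfloor e^h\rfloor,\qquad W=\lfloor84h/\lambda\rfloor,\qquad r=h\sqrt{k/\lambda}.
\]
The assumptions give $h\ge\lambda\ge4\ln10>9.2$ and
\begin{equation}\label{eq:scales}
\begin{gathered}
h\le r,\quad h^2/\lambda\le r,\quad hk/z\le r,\\
z\le2r,\quad zW\le168r,\quad 1100r\le k/2.
\end{gathered}
\end{equation}

For a clause, let $\pi$ be the probability over $Z$ that all its included decoys and guards are true. The clause is \emph{active} if $\pi\ge e^{-4h}$. With $d$ included decoys we have $\pi\le(1-d/k)^z$, and with more than $z$ included guards we have $\pi=0$. Hence an active clause includes at most $z$ guards and at most $4hk/z\le4r$ decoys.

\subsection{Five Likely Events}

We first record a standard exponential martingale bound.

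\begin{mylemma}\label{lem:race}
Let $E_t$ and $F_t$ be disjoint events, determined by the first $t$ steps of a random process, with $P(E_t\mid\text{past})\le\rho\,P(F_t\mid\text{past})$. Let $\#E$ and $\#F$ count their occurrences in a fixed range of steps. With probability at least $1-e^{-\tau}$,
\[
\#E\cdot\ln\Big(1+\frac1{2\rho}\Big)\le\#F\cdot\ln2+\tau.
\]
For $\rho=1$, this implies $\#E\le2\#F+3\tau$.
\end{mylemma}
\begin{proof}
The process $(1+\frac1{2\rho})^{\#E}2^{-\#F}$ is a nonnegative supermartingale that starts at $1$. Apply Markov's inequality.
\end{proof}

A hit is \emph{regular} if the clause includes at most $k/2$ relevant literals just before it. For a clause and an interval of steps $(t_0,t]$, let $A$ and $B$ count its regular true hits and regular false hits. Let $\Xi_\ell$ count the coins of literal $\ell$ that show $1$.

We will compare the actual states with virtual ones. A \emph{schedule} for a clause consists of an interval $I\subseteq\{1,\ldots,H\}$, a set $S\subseteq I$ with $|S|\le W$, and one of two starting rules: either every literal starts at $1$, or every literal starts at its own initial state. The \emph{virtual state} of a relevant literal or decoy $\ell$ is obtained by applying
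\[
a\leftarrow\clip\big(a+\mathbf 1[i\in S]-\xi_\ell^{(i)}\big)
\]
for $i\in I$ in order. Here $\xi_\ell^{(i)}$ is the coin of $\ell$ in the $i$-th Type~I feedback to the clause. Let $X$ and $Y$ be the numbers of relevant literals and of decoys whose final virtual state exceeds $N$. There are at most $(H+1)^{W+3}\le e^{2h(W+3)}$ schedules.

\begin{mylemma}\label{lem:events}
With probability at least $1-e^{-h}$, the following hold for all clauses, all intervals within the first $H$ steps, and all schedules.
\begin{enumerate}
\item[(E1)] No clause outputs $1$ on one of the first $H$ samples while it is inactive.
\item[(E2)] $\frac34\lambda A\le B\ln2+7h$.
\item[(E3)] $\Xi_g\le2\Xi_\ell+21h$ for every guard $g$ and relevant $\ell$.
\item[(E4)] For all but $65r$ relevant literals $\ell$, at least $5z$ guards have an initial state at least as high as that of $\ell$.
\item[(E5)] $X\le2Y+531r$.
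\end{enumerate}
\end{mylemma}
\begin{proof}
We show that each item fails with probability at most $e^{-2h}$. For (E1), the failure probability is at most $mHe^{-4h}$.

For (E2), consider a clause that includes at most $k/2$ relevant literals. If it includes the negation of a relevant literal, it cannot have a true hit. Otherwise, since $u_1\le\frac12\le u_2$, a true hit has probability at most $p\pi/2=\eps\pi$ and a false hit has probability at least $(1-p)\pi/4\ge\pi/5$. Apply Lemma~\ref{lem:race} with $\rho=5\eps$ and $\tau=7h$, noting that $\ln(1+1/(10\eps))\ge\frac34\lambda$. There are at most $mH^2\le e^{3h}$ cases.

For (E3), let $E_t$ be the event that in step $t$ the coin of $g$ shows $1$ and that of $\ell$ shows $0$. Let $F_t$ be the reverse event. Lemma~\ref{lem:race} with $\rho=1$ and $\tau=7h$ gives
\[
\Xi_g-\Xi_\ell=\#E-\#F\le\#F+21h\le\Xi_\ell+21h.
\]
There are at most $mH^2k^2\le e^{5h}$ cases.

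For (E4), order the relevant literals and guards by decreasing initial state, breaking ties at random. This order is uniformly random. Let $k_0=\lceil20z+24h\rceil\le65r$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, the first $k_0$ places contain at least $k_0/4\ge5z$ guards, except with probability $e^{-k_0/8}\le e^{-3h}$. Every relevant literal outside these places then has the required property. There are $m$ cases.

For (E5), fix a clause and a schedule. The $2k$ virtual states are independent and identically distributed. Reveal the pairs $(x_i,x_{k+i})$ one at a time and argue as for (E3). This gives $X\le2Y+3\tau$, except with probability $e^{-\tau}$. Take $\tau=2h(W+3)+3h\le177r$ and sum over clauses and schedules.
\end{proof}

The rest of the proof of Theorem~\ref{thm:lower} is deterministic and assumes (E1)--(E5). Since (E5) holds for all schedules, we may choose one after seeing the whole run. This is how we handle the dependence between literals and between clauses.

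\subsection{Included Relevant Literals Have a Short History}

We drop the clause index and write $a_\ell(t)$ for a state at time~$t$.

\begin{mylemma}\label{lem:short}
Suppose that a clause is active at time $t\le H$ and that all its hits so far were regular. For an included relevant literal $\ell$, let $t_\ell$ be the last time up to $t$ at which its state was $1$, or $0$ if there is no such time. For all but $97r$ of these literals, the interval $(t_\ell,t]$ has $A\le W$ and $B\le84h$.
\end{mylemma}
\begin{proof}
For an interval ending at $t$, let $B_\ell$ count the false hits in which $\ell$ is false. Call $\ell$ \emph{frequent} if $B_\ell>B/8$ for some such interval. In that case, choose an integer $i\ge0$ with $2^{i-1}<B\le2^i$. Then $\ell$ is false in more than $2^i/16$ of the last $2^i$ false hits, or of all of them if there are fewer. Exactly one relevant literal is false in each false hit, so each $i$ accounts for at most $16$ literals. There are at most $\log_2H+2\le2h$ values of $i$. Hence at most $32r$ literals are frequent. We discard these and the $65r$ exceptions in (E4).

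Fix a remaining $\ell$, and take all counts over $(t_\ell,t]$. Its state is never truncated from below in this interval, so
\begin{equation}\label{eq:rel}
a_\ell(t)\le a_\ell(t_\ell)+A+B_\ell-\Xi_\ell.
\end{equation}
Since $a_\ell(t_\ell)\le N+1\le a_\ell(t)$, we have $\Xi_\ell\le A+B_\ell$.

At least $5z$ guards $g$ satisfy $a_g(t_\ell)\ge a_\ell(t_\ell)$. This follows from (E4) if $t_\ell=0$, and it holds for all $k$ guards otherwise. At least $4z$ of them are excluded at time $t$, because the clause is active. Each false hit raises all but $z$ guards. By averaging, one of these $4z$ guards, say $g$, misses at most $B/4$ of the raises. Therefore
\begin{equation}\label{eq:guard}
a_g(t)\ge a_g(t_\ell)+\tfrac34B-\Xi_g.
\end{equation}
As $a_g(t)<a_\ell(t)$, Eqs.~(\ref{eq:rel}) and~(\ref{eq:guard}) and (E3) give
\begin{align*}
\tfrac34B&\le A+B_\ell+\Xi_g-\Xi_\ell\\
&\le2(A+B_\ell)+21h\le2A+\tfrac14B+21h.
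\end{align*}
Thus $B\le4A+42h$. Substituting in (E2) yields $\frac34\lambda A\le2.78A+36.2h$. Since $\lambda>9.2$, we obtain $A\le84h/\lambda$, and then $B\le84h$.
\end{proof}

\subsection{Relevant Literals Are Accompanied by Decoys}

\begin{mylemma}\label{lem:few}
At every time $t\le H$, every active clause includes at most $1100r$ relevant literals.
\end{mylemma}
\begin{proof}
We use induction on $t$. By (E1), the claim for earlier times, and $1100r\le k/2$, all hits in the first $t$ steps are regular. For $t=0$ this is vacuous.

Fix a clause that is active at time $t$. Let $t_*\ge0$ be the smallest time for which $(t_*,t]$ has $A\le W$ and $B\le84h$. Choose the schedule in which $I$ indexes the Type~I feedbacks in $(t_*,t]$ and $S$ indexes the true hits. Let it start from the initial states if $t_*=0$, and from $1$ otherwise.

All but $zW$ decoys are true in every true hit in $(t_*,t]$. Such a decoy receives the updates of its virtual state, together with additional raises from false hits. The updates are monotone in the state, so its actual state is at least its virtual state. Hence $Y\le4r+zW\le172r$, and (E5) gives $X\le875r$.

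Now consider the included relevant literals. Discard the $97r$ exceptions of Lemma~\ref{lem:short}, and the at most $84h\le84r$ literals that are false in some false hit in $(t_*,t]$. A remaining literal $\ell$ receives exactly the updates of its virtual state, and $t_\ell\ge t_*$. If $t_*=0$, the two states agree throughout. If $t_*>0$, the virtual state never exceeds the actual one, which equals $1$ at time $t_\ell$, so the two agree from $t_\ell$ onwards. In both cases $\ell$ is counted by $X$. The total is at most $(875+97+84)r\le1100r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t\le H$ and a threshold as in (b). Let $\mu$ be the probability over $Z$ that the active clauses give at least $\Th$ votes to the positive input with zero set $Z$. For such a $Z$, at most $\min(\Th,m)$ active clauses suffice to give these votes, because weights are nonnegative integers. By Lemma~\ref{lem:few}, they jointly include at most $1100r\min(\Th,m)\le k/2$ relevant literals. Hence at least half of the negative inputs with the same $Z$ also receive $\Th$ votes.

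Inactive clauses output $1$ on at most a fraction $me^{-4h}\le e^{-3h}$ of the positive samples. The prediction error is therefore at least
\[
p(1-\mu-e^{-3h})+(1-p)\mu/2\ge p(1-e^{-3h})>\eps.
\]
This proves (b). The case $\Th=1$ gives $L_t>\eps$.

Finally, a satisfiable implicant includes all $k$ relevant literals, so it is inactive whenever it appears. At most $m(H+1)$ implicants appear. They cover at most a fraction $2e^{-2h}$ of the positive samples, so $R_t\ge p(1-2e^{-2h})>\eps$.
\end{proof}

\begin{remark}
The constant prediction $0$ has error $p$. The proof shows that, for the thresholds in (b), the machine never improves on it by more than a factor $1-e^{-3h}$.
\end{remark}

\subsection{The Role of the Number of States}

The selection rule entered the above proof only through $u_1\le\frac12\le u_2$. Clauses of negative polarity can invalidate these inequalities. When $N$ is small, however, the TAs forget their history whatever the selection rule is.

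\begin{mytheorem}\label{thm:states}
There is an absolute constant $c'>0$ such that the following holds whenever $h=c'n/N^2\ge1$, for a distribution with $P(y=1)=\frac12$ that depends only on $n$ and $N$. Let $m\le e^h$ clauses be updated by Eqs.~(\ref{eq:one}) and~(\ref{eq:two}) with $s\ge2$. Let them be selected by any rule that depends on the past and the current sample. With probability at least $1-e^{-h}$, we have $R_t>\frac14$ for all $t\le e^h$.
\end{mytheorem}
\begin{proof}
Put $H=\lfloor e^h\rfloor$ and $W=(64N)^2$. Use the distribution of Subsection~\ref{sec:samples} with $p=\frac12$ and $z=\lfloor k/(8W)\rfloor$. Note that $k/W=h/(8192c')$, which is an arbitrarily large multiple of $h$ when $c'$ is small.

We now use schedules with $|S|\le W$ and $|I|\le\lceil Ws\rceil$, of two kinds. The first kind starts from the initial states. In the second kind, at least one of the two size bounds is attained, relevant literals start at $2N$, and decoys start at $1$.

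We claim that $\E[X-Y]\le k/8$. For the first kind the expectation is $0$. For the second, run two counters from $1$ and $2N$ with the same coins, of which $\Xi$ show $1$. If $\Xi$ differs from $|S|$ by at least $2N$, one counter reaches the opposite end, and the two merge. It thus suffices to show that $\Xi$ is within less than $2N$ of $|S|$ with probability at most $1/8$.

If $|I|/s\ge W/2$, the variance of $\Xi$ is at least $W/4$. A binomial variable of variance $\sigma^2$ takes each value with probability at most $1/\sigma$, so the probability is at most $4N\cdot2/\sqrt W=1/8$. Otherwise $|S|=W$ and $\E\Xi<W/2$, and Chebyshev's inequality bounds the probability by $8/W$. This proves the claim.

By Hoeffding's inequality, $X\le Y+k/4$ except with probability $e^{-k/64}$. By the Chernoff bound, with the same exception probability, at most $4n(W+1)$ of the coins of all $2n$ literals indexed by $I$ show $1$. For small $c'$, both statements hold for all of the at most $me^{2h(W+3)}$ clauses and schedules with probability at least $1-e^{-h}$.

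Fix a clause that includes all relevant literals at a time $t\le H$. Take the longest interval $(t_*,t]$ with at most $W$ true hits and at most $\lceil Ws\rceil$ Type~I feedbacks. It defines a schedule of the first kind if $t_*=0$, and of the second kind otherwise. Each false hit adds $n$ to the sum of the states of the clause, and this sum lies in $[0,4nN]$. The interval therefore has at most $4N+4(W+1)\le k/8$ false hits.

A relevant literal that is true in all these false hits has a virtual state at least its actual state. Hence $X\ge7k/8$ and $Y\ge5k/8$. As in Lemma~\ref{lem:few}, the clause then includes at least $Y-zW\ge k/2$ decoys. It covers at most a fraction $2^{-z}\le e^{-4h}$ of the positive samples. Summing over clauses and times gives $R_t\ge\frac12(1-2e^{-2h})>\frac14$.
\end{proof}

\section{Convergence Time of the TM for DNF Formulas}\label{sec:dnf}

We now let $f$ be any disjunction of at most $K$ conjunctions, called terms. The terms may be long and may overlap, and $\D$ is arbitrary.

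\begin{mytheorem}\label{thm:upper}
Let $0<\eps\le\frac13$, $\kappa=\ln(K/\eps)$ and $N=\lceil\sqrt{n/\kappa}\,\rceil$. There are
\[
m,\ s,\ H\ \le\ \exp\big(O(\sqrt{n\kappa}+\kappa)\big),
\]
depending only on $n$, $K$ and $\eps$, such that the following hold for every $f$ and $\D$ under the central initialization.
\begin{enumerate}
\item[(a)] The IWTM with $T=N+1$ satisfies $\frac1H\sum_{t<H}\E L_t\le\eps^2$. In particular, at a uniformly random time $t<H$ it is $\eps$-converged with probability at least $1-\eps$.
\item[(b)] The vanilla TM with $T=2m$ satisfies $R_H\le\eps$ with probability at least $1-\eps$.
\end{enumerate}
\end{mytheorem}

Again the proof has three parts. (1) Some clauses are kept silent by a contradiction while all their other states sink to $1$. (2) If the contradiction is lifted just before $N$ samples from one term arrive, the clause becomes an implicant of appreciable coverage. (3) In the IWTM its weight reaches $T$ in that same step, which blocks further specialization.

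We use the following parameters:
\begin{align*}
\theta&=1/\lceil12/\eps^2\rceil, & \alpha&=\theta^2/(2K),\\
q&=(2\cdot3^n)^{-1/N}, & \beta&=\alpha^{N+1}11^{-N}/8,\\
G&=N+\lceil\ln(4n)\rceil, & M&=\lceil8n/(\beta q\alpha\theta^2)\rceil,\\
m&=\lceil16Me^{128G}\rceil, & s&=12nm(N+1)/\theta^2,\\
J&=8Gs, & H&=J/\theta.
\end{align*}
The logarithms of $m$, $s$ and $H$ are $O(N\kappa+n/N+\ln n)$, which is $O(\sqrt{n\kappa}+\kappa)$ as required.

\subsection{A Supply of Dormant Clauses}

A clause is \emph{dormant} if its weight is $1$, the literals $x_1$ and $\neg x_1$ both have state $N+1$, and all other literals have state $1$. A time is \emph{stocked} if at least $M$ clauses are dormant. Let the \emph{clock} $\Lambda_t$ be the sum of the values of $u_1$ over the positive samples in the first $t$ steps. It grows by at most $\frac12$ per step.

\begin{mylemma}\label{lem:supply}
For either machine, with probability at least $1-2\theta$, every time $t\le H$ with $2J\le\Lambda_t\le3J$ is stocked.
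\end{mylemma}
\begin{proof}
Call a clause \emph{lucky} if $x_1$ and $\neg x_1$ start at $N+1$, the first $4J$ coins of each of them show $0$, and every other literal has at least $N$ ones among its first $J$ coins. A lucky clause outputs $0$ as long as it has received at most $4J$ Type~I feedbacks. It is therefore dormant whenever their number lies in $[J,4J]$.

The three conditions are independent. The first has probability $\frac14$. The second has probability $(1-1/s)^{8J}\ge e^{-128G}$. Among $J$ coins the expected number of ones is $8G$, so by the Chernoff bound there are fewer than $N$ with probability at most $e^{-G}\le1/(4n)$. The third condition thus has probability at least $\frac12$. The number of lucky clauses is binomial with mean at least $2M$. By Chebyshev's inequality, it is below $M$ with probability at most $2/M\le\theta$.

The number of Type~I feedbacks to a given clause, minus $\Lambda_t$, is a martingale with variance at most $H$ up to time $H$. By Kolmogorov's inequality, all $m$ of these martingales stay in $[-J,J]$, except with probability $mH/J^2=m/(\theta J)\le\theta$. The lemma follows.
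\end{proof}

\subsection{Ability to Learn a New Implicant}

The next lemma is the counting argument of~\cite{occam}, used with very few samples.

\begin{mylemma}\label{lem:occam}
Draw $N$ independent inputs from any distribution, and let $C$ be the conjunction of the literals that are true in all of them. With probability at least $\frac12$, a fresh input satisfies $C$ with probability at least $q$.
\end{mylemma}
\begin{proof}
There are $3^n$ satisfiable conjunctions. One that has probability below $q$ is satisfied by all $N$ inputs with probability at most $q^N$, and $3^nq^N=\frac12$.
\end{proof}

We define the set $U_t$ of positive inputs that remain to be learnt. For the IWTM, it consists of those on which no clause outputs $1$ at time $t$. For the vanilla TM, it consists of those that satisfy no implicant seen up to time $t$, so that $\D(U_t)=R_t$. A time $t$ is \emph{ripe} if it is stocked and $\D(U_t)\ge\theta^2$.

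There is a \emph{success} at time $t$ if both of the following hold.
\begin{itemize}
\item In steps $t+1,\ldots,t+N+1$, exactly one coin in the machine shows $1$, and it is tossed in step $t+1$.
\item At time $t+N+1$, the clause that owns this coin is an implicant and covers a part of $U_t$ of probability at least $q\alpha$. In the IWTM, it also has weight $T$.
\end{itemize}
By the first condition, successes at times $t<t'$ must satisfy $t'\ge t+N+1$.

\begin{mylemma}\label{lem:success}
For either machine, given the history up to a ripe time $t$, a success at $t$ has probability at least $M\beta/s$.
\end{mylemma}
\begin{proof}
Choose a term and a literal $\ell\in\{x_1,\neg x_1\}$ such that the set $Q$ of inputs in $U_t$ satisfying both has $\D(Q)\ge\theta^2/(2K)=\alpha$. Fix a dormant clause $j$, and consider the following event. The next $N+1$ samples lie in $Q$, clause $j$ is selected for each of them, its coin for $\neg\ell$ shows $1$ in the first of these steps, and all other coins in these steps show $0$.

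On this event, the first step excludes $\neg\ell$ and leaves the clause equal to $\ell$. Before the $i$-th of the remaining $N$ steps, every literal other than $\ell$ and $\neg\ell$ has state at most $i\le N$, and $\neg\ell$ has state $N$. Each of these steps is therefore a true hit. At the end, the clause includes exactly the literals that are true in all $N$ samples. These contain the chosen term, so the clause is an implicant. In the IWTM its weight is $1+N=T$.

Condition on any sequence of $N+1$ samples in $Q$. In the IWTM, the other clauses output $0$ on $Q$ and do not change. The vote is thus $0$ in the first step and $i$ in the $i$-th true hit. By Eq.~(\ref{eq:u}), the selections contribute a factor
\[
\frac12\prod_{i=1}^N\frac{N+1-i}{2(N+1)}\ge\frac12(4e)^{-N}\ge\frac12\,11^{-N}.
\]
In the vanilla TM, $v\le m=T/2$ gives $u_1\ge\frac14$, and the factor is at least $4^{-(N+1)}\ge\frac12\,11^{-N}$. The coins contribute at least
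\[
\frac1s\Big(1-\frac1s\Big)^{2nm(N+1)}\ge\frac1{2s}.
\]

Apply Lemma~\ref{lem:occam} to $\D$ conditioned on $Q$. The sequences in $Q^{N+1}$ whose resulting clause covers probability at least $q\alpha$ within $Q$ have total probability at least $\alpha^{N+1}/2$. Multiplying the three factors gives $\beta/s$. The events for different dormant clauses are disjoint, and there are at least $M$ such clauses.
\end{proof}

\subsection{The Role of $T$ and the Weights}

In this subsection the machine is the IWTM. Let $d_t$ be the probability that a fresh sample makes some clause output $1$ at time $t$ and is either negative, or positive with $v<T$. Then
\begin{equation}\label{eq:split}
L_t\le\D(U_t)+d_t.
\end{equation}

\begin{mylemma}\label{lem:hits}
$\sum_{t<H}\E d_t\le\theta^2H$.
\end{mylemma}
\begin{proof}
The sum of all states is at most $4nmN$. Each false hit raises it by $n$, and the coins lower it by at most $2nmH/s$ in expectation over $H$ steps. The expected number of false hits is therefore at most $4mN+2mH/s$.

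A true hit requires $v<T$, so no weight ever exceeds $T$. Hence the number of true hits exceeds the number of false hits by at most $mT$. As $H/s=8G/\theta\ge8N+T$, the expected total number of hits is at most $5mH/s$.

A sample counted by $d_t$ causes a hit with probability at least $1/(2T)$. Thus $\sum_{t<H}\E d_t\le10TmH/s\le\theta^2H$.
\end{proof}

\begin{mylemma}\label{lem:ripe}
The expected number of ripe times $t<H$ is at most $\theta^2H$.
\end{mylemma}
\begin{proof}
Divide these times into blocks of length $b=s/(4n)$, which is an integer dividing $H$. An implicant of weight $T$ has no false hits. It has no true hits either, because $u_1=0$ whenever it outputs $1$. It therefore stays unchanged until one of its coins shows $1$.

Call a success at time $t$ \emph{durable} if no coin of its clause shows $1$ in the $b$ steps after time $t+N+1$. Given the success, this has probability at least $1-2nb/s=\frac12$.

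Suppose that $t<t'$ are durable successes in one block. The implicant produced by the first is present at time $t'$, so it covers no input in $U_{t'}$. The durable successes in a block thus cover pairwise disjoint sets, each of probability at least $q\alpha$. There are at most $1/(q\alpha)$ of them. By Lemma~\ref{lem:success},
\[
\frac{M\beta}{2s}\sum_{t\in\text{block}}P(t\text{ is ripe})\le\frac1{q\alpha}.
\]
By the choice of $M$, the sum is at most $\theta^2b$. Adding the blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
By Eq.~(\ref{eq:u}),
\begin{equation}\label{eq:clock}
\tfrac12\D(U_t)\le\E[\Lambda_{t+1}-\Lambda_t\mid\text{past}]\le\tfrac12\big(\D(U_t)+d_t\big).
\end{equation}
A stocked time is either ripe or has $\D(U_t)<\theta^2$. By Lemmas~\ref{lem:hits} and~\ref{lem:ripe}, the expected total growth of the clock in the steps that follow stocked times $t<H$ is at most $\frac32\theta^2H=\frac32\theta J$.

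If the event of Lemma~\ref{lem:supply} holds and $\Lambda_H>3J$, this growth is at least $J-\frac12\ge J/2$. Markov's inequality gives
\[
P(\Lambda_H>3J)\le2\theta+3\theta.
\]
Since $\Lambda_H\le H/2$, we obtain $\E\Lambda_H\le3J+\frac52\theta H=\frac{11}2\theta H$. The left side of Eq.~(\ref{eq:clock}) now gives $\sum_{t<H}\E\,\D(U_t)\le11\theta H$. Together with Eq.~(\ref{eq:split}) and Lemma~\ref{lem:hits}, this yields
\[
\sum_{t<H}\E L_t\le12\theta H\le\eps^2H.
\]
The statement about a random time follows from Markov's inequality.
\end{proof}

\subsection{System Property without Weights}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
For the vanilla TM the sets $U_t$ decrease, so all successes cover pairwise disjoint parts of them. There are at most $1/(q\alpha)$ successes. By Lemma~\ref{lem:success}, the expected number of ripe times is at most $s/(M\beta q\alpha)\le\theta J$.

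If $P(y=1)\le\eps$, there is nothing to prove. Otherwise, the number of positive samples in $H$ steps has mean at least $\eps H\ge36J$. By Chebyshev's inequality it exceeds $12J$, except with probability $\theta$. Since $u_1\ge\frac14$, we then have $\Lambda_H>3J$. On the event of Lemma~\ref{lem:supply}, at least $J$ times $t<H$ are then stocked.

If moreover $R_H>\eps$, all these times are ripe. By Markov's inequality, there are $J$ or more ripe times with probability at most $\theta$. Hence $P(R_H>\eps)\le4\theta\le\eps$.
\end{proof}

\subsection{Revisiting the AND Operator}

By the \emph{worst-case cost} of a goal we mean the least $mH$ for which some choice of hyper-parameters and initial distribution reaches the goal by time $H$, with probability at least $\frac12$, for every $K$-term DNF formula and every $\D$.

\begin{mycorollary}\label{cor:tight}
Let $n$ be even and sufficiently large, $e^{-c^2n}\le\eps\le10^{-4}$, and $1\le K\le\eps^{-O(1)}$. The worst-case cost of $\eps$-convergence for the IWTM, and that of $\eps$-discovery for the vanilla TM, are both
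\[
\exp\Big(\Theta\big(\sqrt{n\ln(1/\eps)}\big)\Big).
\]
\end{mycorollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $h=c\sqrt{n\ln(1/\eps)}$. For the upper bound, apply Theorem~\ref{thm:upper}, where $\kappa=O(\ln(1/\eps))=O(n)$.
\end{proof}

For example, with $\eps=1/n$ and $K$ polynomial in $n$, the cost is $2^{\Theta(\sqrt{n\log n})}$. Up to the constant in the exponent, a single AND operator is then as hard for the machine as any DNF formula of polynomial size.

\begin{remark}
The disjunction of the clauses of positive weight is a DNF formula with error at most $L_t$. For $K$ and $1/\eps$ polynomial in $n$, the IWTM therefore learns DNF formulas, with a DNF formula as output, in time $2^{O(\sqrt{n\log n})}$. The best published bound that we know for this task is $2^{O(\sqrt n\log^{3/2}n)}$~\cite{abfkp}. Faster algorithms exist when the output need not be a DNF formula~\cite{ks}.
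\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} uses values of $m$ and $s$ far beyond those used in practice, and it concerns the horizon $H$ rather than permanent absorption. For the vanilla TM, our lower bound applies to $\eps$-convergence, but our upper bound applies only to $\eps$-discovery. Our lower bounds also leave open that many short clauses predict the AND operator accurately when the threshold is large or both polarities are present.
\end{remark}

\section{Conclusions}\label{sec:end}

In this article, we give matching bounds on the worst-case cost of training a TM with clauses of positive polarity. No choice of hyper-parameters makes it converge at polynomial cost on every AND problem, although one clause can represent the solution. On the other hand, the integer-weighted machine learns every DNF formula of polynomial size at subexponential cost, under every distribution. The lower bounds locate the obstacle: a clause forgets its history before it has seen enough positive samples to separate the relevant literals from those that are merely true most of the time.

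\end{document}
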